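# Technical Note: How Far the Markov Chain Choice Model Can Be Parameterized by Product Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov chain choice model has quadratically many parameters in the number of products, and Şimşek and Topaloglu (2018) asked how to parameterize it by a few product attributes. We study all parameterizations whose choice probabilities depend only on the attributes of the offered products. We assume throughout that offering a second product next to a single one strictly increases total sales. Our main result is that, on a connected open set of attribute vectors in two or more dimensions, the only such model with continuously differentiable choice probabilities is the multinomial logit model, up to a fixed fraction of customers who never buy. If the choice probabilities are merely continuous, then substitution within each box of attribute vectors is governed by an index whose values lie in a space of dimension at most one. Both results follow from a theorem that needs no continuity: as a product varies, its diversion ratios to any two fixed products trace a set of zero area. We also show that the one-dimensional limit is attained. We give an explicit parameterization with one continuous index, any number of categorical attributes and arbitrary logit weights.

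## 1 Introduction

Two properties make a choice model useful for large catalogs. It should be estimable from a few product attributes, so that it can handle products with little or no sales history. It should also let similar products substitute more strongly than dissimilar ones. The multinomial logit model has the first property and lacks the second. The Markov chain choice model of Blanchet et al. (2016) has the second, and its unconstrained assortment problem is solvable in polynomial time. However, it has a parameter for each ordered pair of products.

Şimşek and Topaloglu (2018) give the standard expectation-maximization algorithm for this model. They find that the fitted model predicts better than the logit model when data are plentiful, but can overfit when products are many and data are scarce. They close by asking for a parameterization of the arrival and transition probabilities in terms of a small number of attributes, and they remark that the task appears non-trivial.

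In this paper, we show that there is a structural obstacle, and we determine how much can be done despite it. We let the arrival and transition probabilities be arbitrary functions of the whole catalog. We require only that the predicted sales of an assortment depend on the products in that assortment alone. In other words, listing a product that is not offered must not change the forecast. The logit, nested logit, probit and mixed logit models all meet this requirement.

**Main Contributions.** We work under this requirement, and we assume that adding a second product to a single offered product strictly increases total sales.

First, we characterize the smooth models. Suppose that the attribute vectors range over a connected open subset of $\mathbb R^d$ with $d\ge2$, and that the choice probabilities for one and two offered products are continuously differentiable. Then the model is a multinomial logit model in which a fixed fraction of customers never buy (Theorem 7). We assume nothing about the limit in which two products become identical. Thus, with two attributes such as price and quality, a smooth parameterization loses all the flexibility that motivates the Markov chain model.

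Second, we describe the models that are only continuous. On each box of attribute vectors, the diversion from one product to another is a function of an index of dimension at most one, multiplied by a weight of the receiving product. Moreover, every rectangle is crossed from side to side by a connected set of products that obey independence of irrelevant alternatives (Theorem 6).

Third, we prove the result behind both statements. For an arbitrary set of products, without continuity or reversibility, the diversion ratios to two fixed products trace a set of zero area (Theorem 4).

Fourth, we give a parameterization that attains the one-dimensional limit (Theorem 9). When each categorical attribute has a bounded number of levels, its number of parameters is linear in the number of attributes.

The obstacle persists when the forecasts become independent of the catalog only in the limit (Lemma 2). It also appears on a single grid of $n$ products. If each product sells with probability bounded below when offered alone, and the diversion ratios have extensions with bounded second derivatives, then in the central part of the grid they are independent of the source product up to $O(n^{-1/(d+2)})$ (Proposition 8).

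**Related Literature.** Blanchet et al. (2016) show that the logit model is a Markov chain model with a transition matrix of rank one. Theorem 7 is a converse for smooth attribute-based models. Feldman and Topaloglu (2017) develop revenue management under the Markov chain model. Gupta and Hsu (2017) identify its parameters from small assortments, and our interpretation of diversion ratios is their Lemma 1. Akcay et al. (2026) extend the expectation-maximization algorithm to panel data.

The closest attribute-based work that we know is Cai et al. (2022), who use softmax arrival and transition probabilities following Barratt and Boyd (2022). That specification has a coefficient vector for each product, and its forecasts depend on the catalog. Lhéritier (2019) uses attributes in a different model, based on stationary distributions. In Dong et al. (2019), a customer buys a visited product with a price-dependent probability, which resembles the role of our logit weights. We know of no earlier result on which attribute parameterizations can exist.

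Our proofs draw on probability theory. Planar Brownian motion has a range of zero area, by a theorem of Lévy (see Mörters and Peres 2010). Kesten (1969) determines which Lévy processes hit points. We need a bound that is uniform over all bounded planar supermartingales. Angel et al. (2023) obtain a range bound in this spirit for one particular planar martingale, and Antunović et al. (2011) show that Brownian motion with a rough drift can fill an open set. The continuous-time step in Appendix A may be familiar to specialists, but we know no reference and give a proof. Our construction uses the classical link between local times, Green functions and inverse M-matrices (Marcus and Rosen 2006, Dellacherie et al. 2014).

**Outline.** Section 2 defines attribute-based models. Section 3 proves the zero-area theorem. Section 4 treats continuous models, smooth models and finite grids. Section 5 gives the parameterization, and Section 6 concludes.

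## 2 Markov Chain Choice Model with Attributes

Let $N$ be a finite catalog and let $\phi$ be the no-purchase option. A Markov chain choice model on $N$ consists of an arrival distribution $\lambda$ on $N\cup\{\phi\}$ and a transition distribution $\rho_{x,\cdot}$ on $N\cup\{\phi\}$ for each $x\in N$. The state $\phi$ is absorbing and is reached with probability one from each product. We let the customer's walk $\xi_0,\xi_1,\ldots$ run until it reaches $\phi$, regardless of what is offered. When $S\subset N$ is offered, she buys the first product of $S$ on her walk, if there is one. Recording only the visits to a subset of $N$ gives a Markov chain choice model on that subset with the same choice probabilities.

We identify a product with its attribute vector, which lies in a set $X$. A *choice model* on $X$ assigns a distribution $P(\cdot\mid S)$ on $S\cup\{\phi\}$ to each finite $S\subset X$. We call $P$ *Markov* if, for each finite $N\subset X$, some Markov chain choice model on $N$ generates $P(\cdot\mid S)$ for all $S\subset N$. All choice models on $X$ are assumed to satisfy

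$$P(\phi\mid\{x,y\})<P(\phi\mid\{y\})\qquad\forall\,x\ne y.\tag{1}$$

For a Markov model, define the stand-alone sales and the *diversion ratios* by

$$f(y)=P(y\mid\{y\}),\qquad D(x,y)=\frac{P(y\mid\{y\})-P(y\mid\{x,y\})}{P(x\mid\{x,y\})}\quad(x\ne y),\qquad D(y,y)=1.$$

The numerator is the probability that the walk visits $x$ before $y$ and later visits $y$. By (1), the denominator is strictly larger. Therefore $f>0$, and $0\le D(x,y)<1$ for $x\ne y$. In any chain that generates $P$ on a catalog containing $x$ and $y$, the number $f(y)$ is the probability of visiting $y$. By the Markov property, $D(x,y)$ is the probability of visiting $y$ when starting from $x$.

The next lemma collects the relations that we use.

**Lemma 1** *Let $P$ be Markov, let $A\subset X$ be finite and let $x,a\in X$. There are numbers $h_z\ge0$, $z\in A$, with sum at most one, such that*

$$f(y)=\sum_{z\in A}P(z\mid A)\,D(z,y),\qquad D(x,y)=\sum_{z\in A}h_z\,D(z,y)\qquad\forall\,y\in A,\tag{2}$$

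$$D(x,a)\ge\sum_{z\in A}h_z\,D(z,a).\tag{3}$$

*Proof.* Take a chain on $A\cup\{x,a\}$, and let $h_z$ be the probability that the walk from $x$ first meets $A$ at $z$. Condition on the first visit to $A$. A walk that visits $y\in A$ does so at or after this time, which gives (2). The right side of (3) counts only the walks that visit $a$ at or after this time. □

The matrix $(D(z,y))_{z,y\in A}$ is invertible, since it is the matrix $(I-\rho)^{-1}$ of the chain on $A$ with its columns rescaled. So $f$ and $D$ determine all choice probabilities through (2).

We next show that approximate representations do not enlarge the class.

**Lemma 2** *Suppose that $P$ satisfies (1) and that, for each finite $N\subset X$, its choice probabilities on the subsets of $N$ are limits of those of Markov chain choice models. Then $P$ is Markov.*

*Proof.* Restrict the approximating chains to $N$ and remove their self-loops by renormalizing each row. Neither step changes the choice probabilities. Pass to a subsequence along which $(\lambda,\rho)$ converges.

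Suppose that $\phi$ is unreachable from some product in the limiting chain. Then this chain has a closed communicating class in $N$. As there are no self-loops, the class contains two distinct products $x$ and $y$. Visit probabilities over a finite horizon are continuous in $\rho$, so the probability of visiting $y$ from $x$ in the approximating chains tends to one. This gives $P(\phi\mid\{x,y\})=P(\phi\mid\{y\})$, contradicting (1).

Hence the limiting chain reaches $\phi$ from every product. The choice probabilities are continuous in $(\lambda,\rho)$ at such a chain, so it generates $P$ on $N$. □

Consequently, our results cover any catalog-dependent parameterization whose forecasts converge, as the catalog fills $X$, to a model that satisfies (1).

## 3 Diversion Ratios Cannot Fill an Area

The idea of this section is that $D(\xi_m,a)$ is a bounded supermartingale along the walk, where we set $D(\phi,a)=0$. Its expected total squared movement is at most one. A pair of such processes can therefore visit $O(\delta^{-2})$ cells of width $\delta$ in expectation. This is just enough to fill a square, so counting does not decide whether two dimensions are possible. The next lemma, proved in Appendix A, decides the question. We write $R^\delta$ for the closed $\delta$-neighborhood of a set $R\subset\mathbb R^2$.

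**Lemma 3** *For each $\epsilon>0$, there is $\delta\in(0,1]$ with the following property. If $U_0,\ldots,U_T\in[0,1]^2$ is a process on a finite filtered probability space and both coordinates are supermartingales, then $\mathbb E\,\mathrm{area}(\{U_0,\ldots,U_T\}^\delta)\le\epsilon$.*

The value of $\delta$ does not depend on $T$ or on the process. Call $u:X\to[0,1]$ a *diversion score* if, on each finite subset of $X$, it agrees with a convex combination of finitely many functions $D(\cdot,a)$. Each $D(\cdot,a)$ is itself a diversion score.

**Theorem 4** *Let $P$ be a Markov model satisfying (1) on an arbitrary set $X$. For any diversion scores $u_1$ and $u_2$, the set $\{(u_1(x),u_2(x)):x\in X\}$ has Lebesgue measure zero in the plane.*

*Proof.* Write $u=(u_1,u_2)$. Fix $\eta,\epsilon>0$ and take $\delta$ from Lemma 3. The set $E=\{u(x):f(x)\ge\eta\}$ is bounded, so there is a finite $A\subset\{f\ge\eta\}$ with $E\subset u(A)^\delta$.

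Choose convex combinations $w_1,w_2$ of functions $D(\cdot,a)$ that agree with $u_1,u_2$ on $A$. Take a chain on a catalog that contains $A$ and all the products $a$ that are used. In this chain, $D(x,a)\ge\sum_y\rho_{x,y}D(y,a)$, with equality unless $x=a$. Hence both coordinates of $U_m=(w_1(\xi_m),w_2(\xi_m))$ are supermartingales with values in $[0,1]$.

For large $T$, each $x\in A$ is visited by time $T$ with probability at least $\eta/2$. So each point of $u(A)^\delta$ belongs to $\{U_0,\ldots,U_T\}^\delta$ with probability at least $\eta/2$. Integrating over this point and applying Lemma 3 gives

$$\frac\eta2\,\mathrm{area}(u(A)^\delta)\le\epsilon .$$

Thus $E$ has outer measure at most $2\epsilon/\eta$ for every $\epsilon$, and it is null. Since $f>0$, the union of these sets over $\eta=1,1/2,1/3,\ldots$ is the whole range of $u$. □

For example, no Markov model on an open subset of the plane has $D(x,a)=q(a)\,\kappa(|x-a|)$ with $q>0$ and $\kappa$ continuous and strictly decreasing. The distances to two fixed products would trace a set with interior points. Diversion that decays with distance in attribute space is therefore impossible already with two attributes.

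## 4 Characterization of Attribute-Based Models

In Sections 4.1 to 4.3, $X$ is an open subset of $\mathbb R^d$. We call a Markov model *continuous* if $P(x\mid\{x\})$ is continuous on $X$ and $P(x\mid\{x,y\})$ is continuous on $\{x\ne y\}$. Then $f$ is continuous, and $D$ is continuous off the diagonal. We do not assume continuity of $D$ on the diagonal, where it fails even for the logit model.

### 4.1 Products with Identical Diversion

Call $x$ and $y$ *twins* if $D(x,a)=D(y,a)$ for all $a\notin\{x,y\}$. The next lemma shows that a continuum of twins behaves like a single state containing a logit model.

**Lemma 5** *Let $P$ be a continuous Markov model, and let $C\subset X$ be a nonempty set of pairwise twins with no isolated points. For $y\in C$, let $q(y)$ be the common value of $D(x,y)$ over $x\in C\setminus\{y\}$. Then $0<q(y)<1$. Moreover, there are a constant $F\in(0,1]$ and a function $H:X\to[0,1]$, equal to one on $C$, such that for all $y\in C$,*

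$$f(y)=F\,q(y),\qquad D(x,y)=H(x)\,q(y)\quad\forall\,x\ne y,\tag{4}$$

$$D(x,a)\ge H(x)\,D(y,a)\qquad\forall\,x\in X,\ a\notin C.\tag{5}$$

*With $v=q/(1-q)$, every finite $S\subset X$ satisfies*

$$P(y\mid S)=v(y)\Big(F-\sum_{x\in S}P(x\mid S)\,H(x)\Big)\qquad\forall\,y\in S\cap C.\tag{6}$$

*Proof.* We have $q<1$ by (1). Near any $y\in C$, the function $q$ equals $D(x,\cdot)$ for a fixed $x\in C\setminus\{y\}$, so $q$ is continuous on $C$.

Fix $y,y'\in C$. Choose a finite $A_m\subset C$ that contains at least $m$ points within distance $1/m$ of $y$, and at least $m$ points within distance $1/m$ of $y'$. Let $F_m=\sum_{z\in A_m}P(z\mid A_m)$. By (2),

$$f(z)=F_m\,q(z)+P(z\mid A_m)\,(1-q(z))\qquad\forall\,z\in A_m.$$

In each of the two groups, some point $z$ has $P(z\mid A_m)\le1/m$. Take a subsequence with $F_m\to F$. By continuity, $f(y)=Fq(y)$ and $f(y')=Fq(y')$. Since $f>0$, we obtain $q>0$ and $F>0$, and the ratio $F=f(y)/q(y)$ does not depend on $y$.

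Now fix $x,a\notin C$ as well. Apply Lemma 1 to $A_m$, and write $h=\sum_z h_z$. It gives

$$D(x,z)=h\,q(z)+h_z\,(1-q(z))\quad\forall\,z\in A_m,\qquad D(x,a)\ge h\,D(y,a).$$

The same limiting argument yields $h^*\in[0,1]$ with $D(x,y)=h^*q(y)$, $D(x,y')=h^*q(y')$ and $D(x,a)\ge h^*D(y,a)$. So $H(x)=D(x,y)/q(y)$ does not depend on $y$, and it satisfies (4) and (5). For $x\in C$, both statements hold with $H(x)=1$ by the definition of twins.

Finally, substituting (4) into (2) with $A=S$ gives $Fq(y)=P(y\mid S)(1-q(y))+q(y)\sum_{x\in S}P(x\mid S)H(x)$, which is (6). □

### 4.2 Continuous Models

A compact metric space has *dimension at most one* if it has finite open covers by sets of arbitrarily small diameter in which no point lies in three sets. Intervals, circles and trees qualify, whereas a square does not.

**Theorem 6** *Let $P$ be a continuous Markov model satisfying (1) on an open set $X\subset\mathbb R^d$. Let $B\subset X$ be a closed rectangular box of dimension at least two, in any orientation.*

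*(a) Some compact connected set $C\subset B$ of pairwise twins meets two opposite faces of $B$. There is $v:C\to(0,\infty)$ such that $P(x\mid S)/v(x)=P(y\mid S)/v(y)$ for every finite $S\subset X$ and all $x,y\in S\cap C$.*

*(b) There are a compact metric space $\Gamma$ of dimension at most one, a continuous map $t:B\to\Gamma$, and functions $F:\Gamma\to(0,1]$, $H:\Gamma^2\to[0,1]$ and $q:B\to(0,1]$, such that $H(s,s)=1$ and, for all distinct $x,y\in B$,*

$$f(y)=F(t(y))\,q(y),\qquad D(x,y)=H(t(x),t(y))\,q(y).\tag{7}$$

*Proof.* We use two classical facts.

* Lebesgue's covering theorem says that if no member of a finite open cover of a $k$-dimensional box meets two opposite faces, then some point lies in $k+1$ members (Hurewicz and Wallman 1941, Chapter IV).
* For a continuous map from a compact metric space to a metric space, the connected components of its fibers form a compact metrizable space in the quotient topology (Whyburn 1942, Chapter VIII).

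Enumerate the closed $d$-dimensional cubes in $X$ with rational corners. Let $u_k(x)$ be the average of $D(x,a)$ over $a$ in the $k$-th cube. Each $u_k$ is continuous by bounded convergence. It is a diversion score, because the mean of a bounded random vector in finite dimensions lies in the convex hull of its values. Let $\Phi=(u_1,u_2,\ldots)$. If $\Phi(x)=\Phi(y)$, then shrinking cubes to any $a\notin\{x,y\}$ shows that $x$ and $y$ are twins.

Fix $m\ge2$. By Theorem 4, the range of each pair $(u_k,u_l)$ is null, and so is a countable union of its translates. Hence we can choose $\theta_1,\ldots,\theta_m$ so that, for each $x$, at most one of the numbers $u_k(x)-\theta_k$ with $k\le m$ is a multiple of $1/m$. By compactness, there is $\gamma\in(0,1/(2m))$ such that, for each $x\in B$, at most one of these numbers is within $\gamma$ of a multiple of $1/m$. For $j\in\mathbb Z^m$, define

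$$O_j=\Big\{x\in B:\ \frac{j_k}{m}-\gamma<u_k(x)-\theta_k<\frac{j_k+1}{m}+\gamma\quad\forall\,k\le m\Big\}.$$

These sets are open in $B$, they cover $B$, and no point lies in three of them. Their connected components have the same three properties, since $B$ is locally connected. Let $\mathcal O_m$ be a finite subcover consisting of such components.

On each member of $\mathcal O_m$, each of $u_1,\ldots,u_m$ varies by at most $2/m$. Suppose that we select a member of $\mathcal O_m$ for infinitely many $m$. Their closures then have a subsequence converging in the Hausdorff metric. The limit is a compact connected set on which $\Phi$ is constant.

For (a), Lebesgue's theorem gives a member of each $\mathcal O_m$ that meets two opposite faces. The pair of faces is the same for infinitely many $m$. The resulting limit $C$ meets both faces and consists of pairwise twins. Being connected and not a single point, it has no isolated points. The claim follows from (6).

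For (b), let $\Gamma$ be the space of connected components of the fibers of $\Phi$ restricted to $B$, and let $t$ be the quotient map. Each member of $\mathcal O_m$ is a union of such components. So the images under $t$ of the members of $\mathcal O_m$ form an open cover of $\Gamma$ in which no point lies in three sets. The largest diameter of these images tends to zero. Otherwise, the limiting argument would give a connected set on which $\Phi$ is constant but $t$ is not. Thus $\Gamma$ has dimension at most one.

It remains to define the functions in (7). Fix $s\in\Gamma$. If $t^{-1}(s)$ is a single point $y$, set $q(y)=1$, $F(s)=f(y)$ and $H_s=D(\cdot,y)$. Otherwise, take $q$, $F(s)$ and $H_s$ from Lemma 5 with $C=t^{-1}(s)$. In both cases $H_s=1$ on $t^{-1}(s)$. It is also constant on every other fiber of $t$, because the points of that fiber are twins. Setting $H(t(x),s)=H_s(x)$ gives (7). □

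In (7), the attributes act in two ways. They determine a position $t(x)$ in a space of dimension at most one, and they determine a logit weight through $q(x)$. Products with the same position obey independence of irrelevant alternatives, however different their attributes are. Part (a) shows that such products span an entire side length of every rectangle.

### 4.3 Smooth Models

We now give the main result.

**Theorem 7** *Let $X\subset\mathbb R^d$ be open and connected, with $d\ge2$. Let $P$ be a choice model satisfying (1). Suppose that $P(x\mid\{x\})$ is continuous and that $P(x\mid\{x,y\})$ is continuously differentiable on $\{x\ne y\}$. Then $P$ is Markov if and only if there are $F\in(0,1]$ and $v:X\to(0,\infty)$ such that, for every finite $S\subset X$,*

$$P(x\mid S)=F\,\frac{v(x)}{1+\sum_{y\in S}v(y)}\qquad\forall\,x\in S.\tag{8}$$

*Proof.* Suppose that (8) holds. On a catalog $N$, set $\rho_{x,y}=v(y)/(1+\sum_{z\in N}v(z))$ and $\lambda_y=F\rho_{x,y}$, and assign the remaining probabilities to $\phi$. This chain generates (8).

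Conversely, suppose that $P$ is Markov. Then $D(\cdot,a)$ is continuously differentiable on $X\setminus\{a\}$. Fix $a$ and $x_0\ne a$. Take a small square $B\subset X\setminus\{a\}$ centered at $x_0$, and let $C\subset B$ be the set from Theorem 6(a). Choose distinct $y,y'\in C$, and let $H$ be the function from Lemma 5.

By (4), $H=D(\cdot,y')/q(y')$ near $y$, so $H$ is differentiable at $y$. It attains its maximum of one there, so $\nabla H(y)=0$. By (5), the function

$$x\mapsto D(x,a)-H(x)\,D(y,a)$$

is non-negative, and it vanishes at $x=y$. Its gradient at $y$ is therefore zero, which gives $\nabla_xD(y,a)=0$. Shrinking $B$ to $x_0$ and using continuity of the gradient, we get $\nabla_xD(x_0,a)=0$.

Since $X\setminus\{a\}$ is connected, $D(\cdot,a)$ is constant on it. Hence all products are twins, and Lemma 5 applies with $C=X$. Equation (6) becomes $P(y\mid S)=v(y)\,(F-\sum_{x\in S}P(x\mid S))$. Summing over $y\in S$ shows that the term in parentheses equals $F/(1+\sum_{y\in S}v(y))$, which gives (8). □

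The regularity assumptions concern only assortments of one or two products, whereas the conclusion covers all assortments. Section 5 shows that neither $d\ge2$ nor differentiability can be dropped.

### 4.4 A Single Finite Catalog

One may hope to escape Theorem 7 by fixing a catalog and making no claims about other products. The next proposition shows that a smooth specification still approaches the substitution pattern of the logit model, in which $D(x,y)$ does not depend on $x$. Its smoothness assumption is stronger than that of Theorem 7, since it extends across $x=y$. The proof is in Appendix B.

**Proposition 8** *Let $N=\{-1,-1+1/k,\ldots,1\}^d$ and $n=|N|$. Consider any Markov chain choice model on $N$, with visit probabilities $f$ and $D$, such that $f\ge\eta>0$. Suppose that, for each $y\in N$, there is a twice continuously differentiable function $\tilde D(\cdot,y):[-1,1]^d\to[0,1]$, with Hessian norm at most $L$, that equals $D(\cdot,y)$ on $N\setminus\{y\}$. Then*

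$$|D(x,y)-D(x',y)|\le c\,n^{-1/(d+2)}$$

*for all $y\in N$ and all $x,x'\in(N\setminus\{y\})\cap[-1/2,1/2]^d$, where $c$ depends only on $d$, $L$ and $\eta$.*

## 5 A Parameterization That Attains the Limit

Theorem 6 leaves room for one continuous index and for logit weights, and it does not restrict categorical attributes. We now use all three.

Suppose that product $x$ has a real index $s(x)$, a weight $v(x)>0$, and labels $c_1(x),\ldots,c_r(x)$, such as brand and color, in finite sets $E_1,\ldots,E_r$. For each $\ell$, choose a distribution $\mu_\ell$ and an irreducible rate matrix $Q_\ell$ on $E_\ell$. Let $p_\tau$ be the normal density with mean $b\tau$ and variance $\tau$, for a constant $b$. Define

$$G(x,y)=\int_0^\infty e^{-\tau}\,p_\tau(s(y)-s(x))\prod_{\ell=1}^r\big[e^{\tau Q_\ell}\big]_{c_\ell(x),c_\ell(y)}\,d\tau,$$

$$g(y)=\int_0^\infty e^{-\tau}\,p_\tau(s(y))\prod_{\ell=1}^r\big[\mu_\ell\,e^{\tau Q_\ell}\big]_{c_\ell(y)}\,d\tau .$$

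Both integrals are positive, and they are finite because $p_\tau\le(2\pi\tau)^{-1/2}$. For a finite set $S$, let $G_S$ be the matrix of $G$ on $S$, let $g_S$ be the row vector of $g$, and let $V_S=\mathrm{diag}(v(x):x\in S)$.

**Theorem 9** *The formula*

$$\big(P(x\mid S)\big)_{x\in S}=g_S\,\big(G_S+V_S^{-1}\big)^{-1}\tag{9}$$

*defines a Markov model that satisfies (1). On any finite catalog $N$, it is generated by*

$$\rho=I-(I+G_NV_N)^{-1},\qquad\lambda=g_NV_N\,(I+G_NV_N)^{-1},\tag{10}$$

*with the remaining probabilities assigned to $\phi$.*

*Proof.* Give the customer an ideal point that moves in continuous time, with independent coordinates. Its index is a Brownian motion with drift $b$, started at zero. Its $\ell$-th label is a Markov chain with initial distribution $\mu_\ell$ and rate matrix $Q_\ell$. She leaves at an independent exponential time with mean one.

Let $\Lambda_y(\tau)$ be the Brownian local time at $s(y)$, accumulated up to time $\tau$ while her labels equal those of $y$. The expected local time at a level is the time integral of the transition density at that level. So the expected value of $\Lambda_y$ at her departure is $g(y)$. It is $G(x,y)$ if the ideal point starts at the index and labels of $x$.

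For each $y\in N$, let her inspect $y$ at the jumps of an independent unit-rate Poisson process run on the clock $v(y)\Lambda_y$. Almost surely, there are finitely many inspections and they occur at distinct times. At an inspection of $y$, her ideal point has the index and labels of $y$. By the strong Markov property and the memorylessness of the exponential and Poisson clocks, the sequence of inspected products is a Markov chain absorbed at $\phi$.

Counting expected visits in this chain gives $(I-\rho)^{-1}=I+G_NV_N$ and $\lambda(I-\rho)^{-1}=g_NV_N$, which is (10). The first inspected product of $S$ does not depend on the catalog containing $S$. Its distribution is therefore the vector $\lambda$ for the catalog $N=S$, which is (9).

Finally, since $g(x)>0$, there is a positive probability that $x$ is inspected and a given $y\ne x$ is not. This is (1). □

For $x\ne y$, the diversion ratios of this model are

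$$D(x,y)=\frac{G(x,y)\,v(y)}{1+G(y,y)\,v(y)}.$$

Without labels and with $b=0$, we have $G(x,y)=e^{-\sqrt2\,|s(x)-s(y)|}/\sqrt2$, so diversion decays with distance along the index. Taking $X=(0,\infty)$, $s(x)=x$ and $v=1$ gives a model that is smooth off the diagonal and is not of the form (8). Taking $d\ge2$ and a nonconstant linear index gives a continuous model that is not of the form (8). It has a kink where $s(x)=s(y)$. A second Brownian coordinate would make the integral for $G(y,y)$ diverge at zero, in agreement with Theorem 6.

If $s$ and $\log v$ are affine in $d$ numerical attributes, then the model has $O(d+\sum_\ell|E_\ell|^2)$ parameters. By (9), the likelihood of a purchase from $S$ requires $O(|S|^2)$ one-dimensional integrals and one linear system of size $|S|$, whatever the size of the catalog. By (10), the existing assortment algorithms for the Markov chain choice model apply directly.

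## 6 Conclusions and Research Directions

We studied Markov chain choice models that satisfy (1) and whose forecasts depend only on the offered products. Continuous models of this kind support at most one continuous direction of substitution. Smooth models on a connected open set in two or more dimensions reduce to the logit model. Within the first limit, Theorem 9 supplies the parameterization that Şimşek and Topaloglu (2018) asked for.

Several questions remain. Theorem 6 gives a necessary form for continuous models, but it does not classify the possible kernels $H$. Lemma 3 gives no rate, and a sharp rate would quantify how much two-dimensional substitution a nonsmooth model can express on a finite catalog. We have not studied the statistical or empirical performance of (9). Lastly, a mixture of chains can use a different index for each customer segment, and it would be useful to know how well a few segments approximate substitution in several attributes.

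## References

Akcay, Y., Berbeglia, G. and Lin, Y.-S. (2026), Estimation, prediction, and assortment optimization for Markov chain choice models with panel data, arXiv:2607.09817.

Angel, O., Holmes, M. and Ramírez, A. (2023), 'Balanced excited random walk in two dimensions', *Annals of Probability* **51**.

Antunović, T., Peres, Y. and Vermesi, B. (2011), Brownian motion with variable drift can be space-filling, arXiv:1003.0228.

Barratt, S. and Boyd, S. (2022), 'Fitting feature-dependent Markov chains', *Journal of Global Optimization*.

Blanchet, J., Gallego, G. and Goyal, V. (2016), 'A Markov chain approximation to choice modeling', *Operations Research* **64**(4), 886–905.

Cai, Z., Wang, H., Talluri, K. and Li, X. (2022), Deep learning for choice modeling, arXiv:2208.09325.

Dellacherie, C., Martínez, S. and San Martín, J. (2014), *Inverse M-Matrices and Ultrametric Matrices*, Springer.

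Dong, J., Şimşek, A. S. and Topaloglu, H. (2019), 'Pricing problems under the Markov chain choice model', *Production and Operations Management* **28**(1), 157–175.

Feldman, J. B. and Topaloglu, H. (2017), 'Revenue management under the Markov chain choice model', *Operations Research* **65**(5), 1322–1342.

Gupta, A. and Hsu, D. (2017), 'Parameter identification in Markov chain choice models', *Proceedings of Machine Learning Research* **76**, 330–340.

Hurewicz, W. and Wallman, H. (1941), *Dimension Theory*, Princeton University Press.

Karatzas, I. and Shreve, S. E. (1991), *Brownian Motion and Stochastic Calculus*, Springer.

Kesten, H. (1969), 'Hitting probabilities of single points for processes with stationary independent increments', *Memoirs of the American Mathematical Society* **93**.

Lhéritier, A. (2019), PCMC-Net: Feature-based pairwise choice Markov chains, arXiv:1909.11553.

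Marcus, M. B. and Rosen, J. (2006), *Markov Processes, Gaussian Processes, and Local Times*, Cambridge University Press.

Mörters, P. and Peres, Y. (2010), *Brownian Motion*, Cambridge University Press.

Şimşek, A. S. and Topaloglu, H. (2018), 'An expectation-maximization algorithm to estimate the parameters of the Markov chain choice model', *Operations Research* **66**(3), 748–760.

Whyburn, G. T. (1942), *Analytic Topology*, American Mathematical Society.

## A Appendix: Proof of Lemma 3

We first prove a statement in continuous time, and then deduce Lemma 3 by compactness. We use repeatedly that $\mathrm{area}(R^r)$ is upper semicontinuous in the pair $(R,r)$, where $r\ge0$ and $R$ ranges over nonempty compact sets with the Hausdorff metric. This follows from continuity of measure along decreasing compact sets.

**Lemma 10** *Let $Z_s=z+M_s+J_s$ for $s\in[0,1]$, where $z$ is a random point of $\mathbb R^2$ and $M$ is a continuous planar martingale with $M_0=0$. Suppose that the paths of $J$ and of $\mathrm{tr}\langle M\rangle$ are $K$-Lipschitz for a constant $K$. Then $Z([0,1])$ has zero area almost surely. The process $J$ need not be adapted.*

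*Proof.* The cross-variations of $M$ are absolutely continuous. So, on an extension of the probability space, $M=\int\sigma\,dW$ for a planar Brownian motion $W$ and a progressively measurable matrix process $\sigma$ (Karatzas and Shreve 1991, Theorem 3.4.2). We may assume that $|\sigma|^2\le K$ in the Frobenius norm.

Divide $[0,1]$ into the intervals $I_j=[j/k,(j+1)/k]$. Let $\bar\sigma_j$ be the average of $\sigma$ over $I_{j-1}$, with $\bar\sigma_0=0$. Such shifted averages converge in $L^2[0,1]$ for each path. Hence, by bounded convergence,

$$e_k=\sum_j\mathbb E\int_{I_j}|\sigma_s-\bar\sigma_j|^2\,ds\longrightarrow0 .$$

Each $W^j_s=\sqrt k\,(W_{(j+s)/k}-W_{j/k})$ is a standard Brownian motion on $[0,1]$. Define

$$r_j=\sup_{s\in[0,1]}\big|\sqrt k\,(Z_{(j+s)/k}-Z_{j/k})-\bar\sigma_jW^j_s\big|.$$

The matrix $\bar\sigma_j$ is known at time $j/k$. So Doob's inequality and the Itô isometry give

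$$\Delta_k=\frac1k\sum_j\mathbb E\,r_j^2\le8e_k+\frac{2K^2}{k}\longrightarrow0 .$$

For a continuous planar path $w$ on $[0,1]$, let

$$\psi(w,r)=\sup_{|\sigma|^2\le K}\mathrm{area}\big((\sigma w([0,1]))^r\big),$$

where the supremum is over constant matrices. These matrices form a compact set, so $\psi$ is upper semicontinuous. Also, $\psi(w,r)\le2\pi K\|w\|_\infty^2+2\pi r^2$. By Lévy's theorem, $W([0,1])$ is null almost surely, and then so are all its linear images. Thus $\psi(W,0)=0$, and dominated convergence gives $\mathbb E\,\psi(W,\theta)\to0$ as $\theta\downarrow0$.

By scaling, $\mathrm{area}(Z(I_j))\le\psi(W^j,r_j)/k$. We sum over $j$ and split each term according to whether $r_j\le\theta$. The Cauchy–Schwarz and Markov inequalities yield

$$\mathbb E\,\mathrm{area}(Z([0,1]))\le\mathbb E\,\psi(W,\theta)+2\pi K\big(\mathbb E\|W\|_\infty^4\big)^{1/2}\frac{\sqrt{\Delta_k}}{\theta}+2\pi\Delta_k .$$

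Letting $k\to\infty$ and then $\theta\downarrow0$ completes the proof. □

*Proof of Lemma 3.* We begin by embedding one process $U$, with filtration $(\mathcal F_m)$ and $T\ge1$, in continuous time. For either coordinate $u$, let $\alpha_m=u_m-\mathbb E[u_{m+1}\mid\mathcal F_m]\ge0$. Then $\mathbb E\sum_m\alpha_m=\mathbb Eu_0-\mathbb Eu_T\le1$, and

$$\mathbb E\sum_m(u_{m+1}-u_m)^2=\mathbb Eu_T^2-\mathbb Eu_0^2+2\,\mathbb E\sum_mu_m\alpha_m\le\mathbb E(1-u_T)^2-\mathbb E(1-u_0)^2\le1 .$$

So in the Doob decomposition $U_m=U_0+M_m+J_m$, we have $\mathbb E|M_T|^2\le2$, and the expected total variation of $J$ is at most two.

Realize the finite filtration by means of an independent initial variable and a scalar Brownian motion. The atom of $\mathcal F_{m+1}$ is selected, with the correct conditional probabilities, from the atom of $\mathcal F_m$ and the Brownian increment over $[m,m+1]$. Conditional expectations of $M_T$ in the Brownian filtration then extend $M$ to a bounded continuous martingale. Interpolate $J$ linearly, which is adapted because $J$ is predictable. Keep both processes constant after time $T$.

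The clock

$$\Theta_s=s/T+\mathrm{tr}\langle M\rangle_s+(\text{total variation of }J\text{ on }[0,s])$$

is adapted, continuous, strictly increasing and unbounded, and $\mathbb E\,\Theta_T\le5$. For a constant $K$, evaluate $M$ and $J$ at the stopping times $\Theta^{-1}(Ks)$ with $s\in[0,1]$. This gives a process $Z=U_0+M+J$ that satisfies the assumptions of Lemma 10. Its range contains $U_0,\ldots,U_T$ unless $\Theta_T>K$, an event of probability at most $5/K$.

Now suppose that Lemma 3 fails for some $\epsilon>0$. For each $k$, choose a process $U^k$ that violates it with $\delta=1/k$. Embed it as $Z^k=U^k_0+M^k+J^k$ with $K=90/\epsilon$. A neighborhood of radius at most one of a subset of $[0,1]^2$ has area at most nine. Therefore, for each $r>0$ and all $k\ge1/r$,

$$\mathbb E\min\big\{9,\ \mathrm{area}(Z^k([0,1])^r)\big\}\ge\epsilon-\frac{45}{K}=\frac\epsilon2 .\tag{11}$$

The Burkholder–Davis–Gundy inequality gives $\mathbb E|M^k_s-M^k_{s'}|^4\le c\,K^2|s-s'|^2$ for an absolute constant $c$. Hence $(U_0^k,M^k,J^k)$ is tight in the uniform topology. Let $(z,M,J)$ be a weak limit along a subsequence. The paths of $J$ are $K$-Lipschitz.

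Each $M^k$ is a martingale, and each $|M^k_s|^2-Ks$ is a supermartingale. By the uniform fourth-moment bound, both properties pass to $M$ in its own filtration. It follows that $\mathrm{tr}\langle M\rangle_s-Ks$ is a continuous supermartingale of finite variation, and so it is non-increasing. Thus Lemma 10 applies to $Z=z+M+J$.

The functional in (11) is bounded and upper semicontinuous in the path. By the portmanteau theorem, (11) holds for $Z$ and every $r>0$. Letting $r\downarrow0$ contradicts Lemma 10. □

## B Appendix: Proof of Proposition 8

All implied constants depend only on $d$, $L$ and $\eta$. We may assume that $k$ is large, since otherwise the claim is trivial. Let $r=k^{-d/(d+2)}$, which is of order $n^{-1/(d+2)}$, and note that $rk\to\infty$. Fix $y\in N$ and $w\in[-1/2,1/2]^d$. We show that $|\nabla_x\tilde D(w,y)|=O(r)$. Integrating along the segment from $x$ to $x'$ then proves the claim.

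Let $A$ be the set of points of $N\setminus\{y\}$ within distance $r$ of $w$. Its size is of order $(rk)^d=r^{-2}$. Define

$$u(x)=\frac1{|A|}\sum_{z\in A}D(x,z),\qquad\tilde u(x)=\frac1{|A|}\sum_{z\in A}\tilde D(x,z).$$

On $N$, the two sums differ in at most one term, so $|u-\tilde u|=O(r^2)$. Let $z^*$ maximize $u$ over $A$, and let $h(x)$ be the probability that the walk from $x$ meets $A$. The proof of Lemma 1 applies to the given chain. Averaging (2) over $A$ gives

$$u(z^*)\ge\eta,\qquad u(x)\le h(x)\,u(z^*)\quad\forall\,x\in N.\tag{12}$$

In particular, $\tilde u(x)\le\tilde u(z^*)+O(r^2)$ on $N$. Apply Taylor's formula at $z^*$ to the grid points at distance $\lceil rk\rceil/k$ from $z^*$ in both directions along each axis. This yields $|\nabla\tilde u(z^*)|=O(r)$. A second application gives $u(x)\ge u(z^*)-O(r^2)$ for all $x\in N$ within distance $4r$ of $w$. For these $x$, (12) implies that $h(x)\ge1-O(r^2)$, and then (3) gives

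$$D(x,y)\ge\min_{z\in A}D(z,y)-O(r^2).\tag{13}$$

Let $\zeta=\nabla_x\tilde D(w,y)$, and assume that $\zeta\ne0$. Choose $x\in N\setminus\{y\}$ within distance $r$ of $w-3r\zeta/|\zeta|$. By Taylor's formula at $w$,

$$D(x,y)\le\tilde D(w,y)-2r|\zeta|+O(r^2),\qquad\min_{z\in A}D(z,y)\ge\tilde D(w,y)-r|\zeta|-O(r^2).$$

Combining these inequalities with (13) gives $r|\zeta|=O(r^2)$, so $|\zeta|=O(r)$. □
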